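# No good local minima: Data independent capacity bounds for neural networks with dropout-like noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Soudry and Carmon showed that, for almost every dataset and dropout-like noise realization, a leaky ReLU network with $d$ inputs and $m$ hidden units has zero training error at all differentiable local minima, provided there are $N\le dm$ samples. We ask for which $N$ such a minimum exists, in the same almost-everywhere sense. The answer is far below the number of weights. For positive noise it is $(2+o(1))d$ at every width $2\le m=o(\log d)$. For real-valued noise and fixed $d$ it lies between $m$ and $(2+o(1))m$, and for $m=d$ it is $O(d^{1.585})$. Beyond these sizes there are open sets of instances with positive minimal error, on which the guarantee is vacuous. With twice as many samples this happens under arbitrarily weak noise. In contrast, under Gaussian noise, $O(N\log N)$ weights suffice for existence with high probability, on every dataset in general position.

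## 1 Introduction

A common explanation for the ease of training neural networks is that their loss has no bad local minima once the weights outnumber the samples. Soudry and Carmon [1] gave a version of this explanation that assumes almost nothing about the data. They multiplied every activation, on every sample, by a frozen noise variable. They then proved that $N\le dm$ forces zero error at every differentiable local minimum (DLM), outside a null set of inputs and noise.

Such a statement bounds the training error only if a DLM exists. This was recognized in [1] and tested numerically, but on networks without noise. Without noise, existence follows from constructions in which nearly identical units cancel. The noise destroys these cancellations, since no two units receive the same noise. Thus the device that removes the bad DLMs might also remove the good ones.

We show that it can. We define the *capacity* as the largest $N$ for which all labels can be fitted, almost everywhere in the inputs and the noise. Theorem 5 shows that the capacity is not of order $dm$. In narrow networks it is asymptotically $2d$, and for positive noise two units already achieve this value. In wide networks it is at most about $2m$. Hence the guarantee can be vacuous with almost $N/2$ hidden units, which is the extremely wide regime that it was designed to avoid (Corollary 6). For the deep networks of [1], the failure occurs on every nondegenerate dataset, for a set of noise realizations of positive measure (Corollary 7).

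The main idea is that the noise can make different units read different coordinates of the same input. This allows us to embed an error-correcting code in the training set, so that a few outputs control the size of all the weights. These instances are rare under Gaussian noise. Theorem 8 restores existence at a nearly linear number of weights, with "almost everywhere" weakened to "with high probability".

## 2 Related work

For noiseless networks the capacity is of order $dm$. Baum [2] proved this for threshold units. Soudry and Hoffer [3] and Yun et al. [4] treated piecewise linear units with class labels, and Bubeck et al. [5] fitted real labels with $4\lceil N/d\rceil$ ReLUs. Madden and Thrampoulidis [6] treated smooth activations. A principle used in [5, 6] is that a full-rank Jacobian at one point yields interpolation at twice the width. In the noisy model the Jacobian has full rank for *every* activation pattern [1], and yet we show that no constant multiple of the width suffices.

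Karhadkar et al. [7] studied which activation regions contain global minima. They noted in passing that, having omitted the noise of [1], their global minima typically reach zero loss. Laurent and von Brecht [8] showed the importance of non-differentiable minima for the hinge loss. We know of no earlier capacity bounds for the noisy model beyond the elementary ones, $\max(d,m)$ and $dm$.

Several of our tools come from elsewhere. Our designs are real versions of the private information retrieval (PIR) codes of Fazeli, Vardy and Yaakobi [9], with an added geometric condition. The two underlying codes are an integer version of the two-server scheme of Chor et al. [10] and a version of the subcube code of Ishai et al. [11]. Making one monomial dominate a sum is familiar from patchworking [12]. Theorem 8 combines Forster's normalization [13] with a residual-fitting iteration like that of [5].

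## 3 Preliminaries

**Model.** We use the model of [1], writing $d=d_0$ and $m=d_1$. The inputs are $X=[x_1,\dots,x_N]\in\mathbb R^{d\times N}$, the labels are $y\in\mathbb R^N$, and the noise is $\mathcal E=(\epsilon_{in})\in\mathbb R^{m\times N}$. The output on sample $n$ is
$$F_n(W,v)=\sum_{i=1}^m v_i\,\epsilon_{in}\,\sigma(w_i^\top x_n),\tag{3.1}$$
where $w_i^\top$ is row $i$ of $W$. We write $e_i$ for standard basis vectors and $\odot$ for the entrywise product.

**Activations.** For a fixed slope $0<s<1$,
$$\sigma(u)=\max(u,su)=\tfrac{1+s}2\,u+\tfrac{1-s}2\,|u|.\tag{3.2}$$
By positive homogeneity the range of $F$ is a cone, and it is unchanged if we restrict to $v\in\{\pm1\}^m$.

**Measure-theoretic terminology.** "Almost everywhere" (a.e.) refers to Lebesgue measure. The matrix $X$ is in *general position* if every set of at most $d$ columns is linearly independent. A pair $(X,\mathcal E)$ is *solvable* if $F$ is onto $\mathbb R^N$.

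The capacity $C(d,m)$ is the largest $N$ for which a.e. pair is solvable. We define $C_+(d,m)$ in the same way among pairs with all $\epsilon_{in}>0$. Thus $C\le C_+$. Deleting a sample preserves solvability, so a.e. solvability holds for all $N$ up to the capacity.

**Loss function.** The loss is $\mathrm{MSE}=\|F-y\|^2/(2N)$. A DLM is a local minimum at which the MSE is differentiable.

**Fact 1** ([1, Theorem 4]). *If $N\le dm$, then for a.e. $(X,\mathcal E)$ and all $y$, every DLM has $\mathrm{MSE}=0$.*

Conversely, a point with zero error is a DLM, because $F$ is locally Lipschitz. So, for $N\le dm$ and a.e. pair, a DLM exists exactly when $y$ is in the range of $F$.

## 4 Single hidden layer

We first identify an obstruction to fitting. Call $(X,\mathcal E)$ *definite* if, for every $v\in\{\pm1\}^m$, the equation $F(W,v)=0$ forces $W=0$. By compactness and homogeneity, this is equivalent to $\|F\|\ge c\|W\|$ for some $c>0$. The same inequality, with $c/2$, then holds at all nearby pairs.

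Let $\nu(d,m)$ be the least number of samples in a definite pair, and let $\nu_+(d,m)$ be the least number when $\mathcal E\ge0$. A model that is linear in $W$ would need $dm$ samples.

**Lemma 2.** *Suppose a definite pair is given on a set $S\subseteq\{1,\dots,N\}$ of samples. Complete it by $x_n=0$ and $\epsilon_{in}=1$ for $n\notin S$. For every $\eta>0$, the completed pair has a neighborhood on which*
$$\|F(W,v)-y\|\ge\|y_{S^c}\|-\eta\|y\|\qquad\text{for all }W,v,y.$$
*In particular, $C\le\nu$ and $C_+\le\nu_+$.*

*Proof.* Take $v\in\{\pm1\}^m$. On a small neighborhood we have $\|F_S\|\ge c\|W\|$ and $\|F_{S^c}\|\le\frac{\eta c}2\|W\|$, for some $c>0$. Hence $\|F_{S^c}\|\le\frac\eta2\|F\|$. This gives the inequality when $\|F\|\le2\|y\|$, and otherwise $\|F-y\|\ge\|y\|$. For $\eta<1$, nonzero labels supported on $S^c$ therefore cannot be fitted. If $\mathcal E\ge0$, the neighborhood contains an open set with positive noise. ∎

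To construct small definite pairs, we arrange that each unit reads only one coordinate of each sample, and that the samples on which it reads any given coordinate suffice to separate it from the other units.

A *$(d,m,R)$-design* consists of exponents $a_{nj}\in\mathbb R\cup\{-\infty\}$ and $b_{ij}\in\mathbb R$, coefficients $\kappa_{in}\in\mathbb R$, and vectors $c_n\in\mathbb R^m$. Here $j\le d$, $i\le m$ and $n\le R$, and each $n$ has some finite $a_{nj}$. We require two properties.

- *Selection.* If $\kappa_{in}\neq0$, then $a_{nj}+b_{ij}$ has a unique maximizer $j=j(i,n)$.
- *Recovery.* For all $i$ and $j$,
$$\sum_{n:\ \kappa_{in}\ne0,\ j(i,n)=j}\kappa_{in}c_n=e_i.\tag{4.1}$$

**Lemma 3.** *If a $(d,m,R)$-design exists, then $\nu(d,m)\le R+m$. If also $\kappa\ge0$, then $\nu_+(d,m)\le R+m$.*

*Proof.* Let $t>1$, with the convention $t^{-\infty}=0$. For $n\le R$, set
$$(x_n)_j=t^{a_{nj}},\qquad \epsilon_{in}=\kappa_{in}\,t^{-\max_j(a_{nj}+b_{ij})}.$$
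For each $i$, add a sample with $(x_{R+i})_j=t^{-b_{ij}}$ and noise vector $e_i$. Change variables by $W_{ij}=t^{b_{ij}}U_{ij}$. By selection and homogeneity, as $t\to\infty$ the outputs converge, uniformly on $\|U\|=1$, to
$$F^\infty_n=\sum_{i:\,\kappa_{in}\ne0}v_i\kappa_{in}\,\sigma(U_{i,j(i,n)}),\qquad F^\infty_{R+i}=v_i\,\sigma\Big(\sum_jU_{ij}\Big).$$
By eq. (4.1),
$$\sum_{n\le R}F^\infty_n\,c_n=\sum_iv_i\Big(\sum_j\sigma(U_{ij})\Big)e_i.$$
Thus $F^\infty=0$ implies both $\sum_j\sigma(U_{ij})=0$ and $\sum_jU_{ij}=0$, for every $i$. Eq. (3.2) then gives $\sum_j|U_{ij}|=0$.

So $F^\infty$ does not vanish on the unit sphere, for any of the $2^m$ sign vectors $v$. By compactness, the same is true of $F$ for large finite $t$. ∎

We use two families of designs.

**A lattice design.** Let $m\ge2$ and $k\ge1$. Let $\mathcal A_k$ be the set of vectors in $\mathbb Z_{\ge0}^m$ whose entries sum to $k$. Its size is $D_k=\binom{k+m-1}{m-1}$. Index the input coordinates by $\alpha\in\mathcal A_k$, and put $b_{i\alpha}=-\alpha_i$. There are two kinds of samples, and all unspecified exponents are $-\infty$.

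- For $\beta\in\mathcal A_k$, set $a_{\beta\beta}=0$, $c_\beta=-\beta$, and $\kappa_{i\beta}=1$ for all $i$.
- For $\beta\in\mathcal A_{k+1}$, set $a_{\beta,\beta-e_l}=0$ for every $l$ with $\beta_l\ge1$, and $c_\beta=\beta$. Set $\kappa_{i\beta}=1$ if $\beta_i\ge1$, and $\kappa_{i\beta}=0$ otherwise.

On a sample of the second kind with $\beta_i\ge1$, unit $i$ selects $\beta-e_i$, since this candidate has the strictly smallest $i$-th entry. So unit $i$ reads coordinate $\alpha$ on exactly two samples, $\alpha$ and $\alpha+e_i$. Eq. (4.1) becomes $-\alpha+(\alpha+e_i)=e_i$. Therefore
$$\nu_+(D_k,m)\le D_k+D_{k+1}+m.\tag{4.2}$$

**A product design.** Let $T\ge1$. Take coordinates $j\in\{0,1\}$, units $i\in\{1,\dots,T\}$ and samples $n\in\{0,\dots,T\}$. With the convention $e_0=e_{T+1}=0$, set
$$a_{nj}=nj,\qquad b_{ij}=-(i-\tfrac12)j,\qquad c_n=e_{n+1}-e_n.$$
Unit $i$ selects $j=0$ when $n<i$, and $j=1$ when $n\ge i$. Put $\kappa_{in}=1$ in the first case and $\kappa_{in}=-1$ in the second. Both sums in eq. (4.1) telescope to $e_i$, so this is a $(2,T,T+1)$-design.

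Designs can be multiplied. Index coordinates, units and samples by pairs, add the exponents, multiply the coefficients, and use the vectors $c_n\otimes c'_{n'}$. The maximizer is then the pair of maximizers, and the sum in eq. (4.1) factors as $e_i\otimes e_{i'}$. The $k$-th power of the design above gives
$$\nu(2^k,T^k)\le(T+1)^k+T^k.\tag{4.3}$$

In the opposite direction, some cancellation survives the noise, because units can be paired differently on each sample. This gives the following lower bounds (Appendix A).

**Lemma 4.** *We have $C\ge m$ and $C\ge\dfrac{2d}{1+m^{-1/2}}-1$. If $m\ge2$, then $C_+\ge2d$.*

Rounding $d$ and $m$ in eqs. (4.2) and (4.3) now yields the main result (Appendix B).

**Theorem 5.** *The capacity satisfies the following bounds.*

1. *Narrow networks. If $d\to\infty$ and $2\le m=o(\log d)$, then*
$$2d\le C_+\le\nu_+\le(2+o(1))\,d.$$
*If also $m\to\infty$, then $C=(2+o(1))\,d$.*

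2. *Wide networks. If $m\to\infty$ and $1\le\log_2d\le\dfrac{\ln m}{2\ln\ln m}$, then*
$$m\le C\le\nu\le(2+o(1))\,m.$$

3. *All networks. With $\gamma=2-\log_23>0.415$,*
$$C\le\nu\le\frac{12\,dm}{\min(d,m)^{\gamma}}.$$

The constant in part 1 is tight. For positive noise, all units after the second together add only $o(d)$ to the capacity.

Our designs use noise of widely varying magnitudes, but this can be avoided at the cost of a factor of two. If $(X,\mathcal E)$ is definite and $\mathbf 1$ is the all-ones matrix, then $([X,X],[\mathbf 1,\mathbf 1+\tau\mathcal E])$ is definite for every $\tau>0$. Indeed, the two halves of its output differ by $\tau F$.

**Corollary 6.** *Let $\nu<N\le dm$, $y\ne0$ and $0<\eta<1-\nu/N$. There is a nonempty open set of pairs $(X,\mathcal E)$ on which, for all weights,*
$$\mathrm{MSE}\ge\Big(1-\frac\nu N-\eta\Big)\frac{\|y\|^2}{2N}.$$
*Almost everywhere in this set, the MSE has no DLM. With $\nu_+$ in place of $\nu$, the noise can be taken positive. With $2\nu$ in place of $\nu$, it can be taken arbitrarily close to $\mathbf 1$.*

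*Proof.* Apply Lemma 2 with $\eta/2$, placing the definite pair on the samples with the smallest $|y_n|$. Then $\|y_{S^c}\|^2\ge(1-|S|/N)\|y\|^2$, which gives the bound. Fact 1 excludes DLMs. ∎

For $N\gg\nu$, no choice of weights is appreciably better than the zero predictor. This is caused by the noise. Without it, $4\lceil N/(d-1)\rceil$ units fit any labels on any $X$ in general position, by the following version of the constructions in [2, 3, 5]. For each group of at most $d-1$ inputs, choose $w$ orthogonal to exactly those inputs, and choose $p,q$ with $|p^\top x_n|-|q^\top x_n|=y_n$ on the group. Add the units $w\pm\tau p$ and subtract the units $w\pm\tau q$. For small $\tau>0$, the result is $\tau(1-s)y_n$ on the group and zero elsewhere.

The effect already appears in small networks. Eq. (4.3) gives $\nu(4,4)\le13$, although $dm=16$. Eq. (4.2) gives $\nu_+(10,3)\le28$, although $dm=30$.

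## 5 Multiple hidden layers

For $L\ge3$ weight layers, Theorem 5 of [1] freezes $W_1,\dots,W_{L-2}$ and concerns DLMs in the last two layers. These layers form a network of type (3.1), with $d=d_{L-2}$, $m=d_{L-1}$ and noise $\mathcal E_{L-1}$. Its input matrix is
$$V_{L-2}=\mathcal E_{L-2}\odot\sigma(U_{L-2}),$$
where $U_{L-2}$ contains the pre-activations of layer $L-2$. Here the noise alone can produce the obstruction, whatever the data.

**Corollary 7.** *Let $\nu(d_{L-2},d_{L-1})<N\le d_{L-2}d_{L-1}$. Fix any nonzero inputs $x_1,\dots,x_N$ and any $y\ne0$. For a.e. $(W_1,\dots,W_{L-2},\mathcal E_1,\dots,\mathcal E_{L-3})$, there is a set of $(\mathcal E_{L-2},\mathcal E_{L-1})$ of positive measure on which the MSE, as a function of $(W_{L-1},W_L)$, is bounded away from zero and has no DLM.*

*Proof.* By induction over the layers, all entries of $U_{L-2}$ are nonzero a.e. Then $\mathcal E_{L-2}\mapsto V_{L-2}$ is a linear bijection. Take the preimage of the set given by Corollary 6. ∎

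In particular, under Gaussian noise the probability that no DLM exists is positive on every such dataset. This remains true after the random perturbation of the frozen weights that is proposed in [1].

## 6 Gaussian noise

The preceding results rule out existence with probability one. They leave room for existence with high probability, which we prove in Appendix C.

**Theorem 8.** *Let $X$ be in general position, with $N\ge d$, and let $0<\delta<1$. Let the entries of $\mathcal E$ be i.i.d. Gaussian, with any mean and any positive variance. If*
$$dm\ge340\,N\ln(4N/\delta),$$
*then with probability at least $1-\delta$ there is, for every $y$, a DLM with $\mathrm{MSE}=0$.*

The bound depends neither on the noise level nor on the conditioning of $X$. Corollary 6 shows that $\delta$ cannot be replaced by zero at $O(N\log N)$ weights. The theorem also applies to the last two layers in Section 5 when the noise of all layers is independent and Gaussian, since $V_{L-2}$ is then almost surely in general position and independent of $\mathcal E_{L-1}$.

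## 7 Discussion

Our results do not contradict the theorems of [1]. They show that the absence of bad DLMs and the presence of good ones have very different almost-everywhere thresholds. The first holds up to $N=dm$. The second holds only up to order $\max(d,m)$, in both narrow and wide networks. So a full-rank Jacobian, even for every activation pattern, does not by itself guarantee a low training error. Our open sets are small and ill-conditioned, and Theorem 8 shows that a quantitative assumption on the noise makes them unlikely.

Several gaps remain. For $m=d$ we only know that the capacity is between about $2d$ and $O(d^{1.585})$. By Lemma 3, shorter designs would improve the upper bound. For noise arbitrarily close to $\mathbf 1$, the constant in narrow networks lies between 2 and 4. In wide networks the bounds on $C$ differ by a factor of two. This last gap closes for slopes $s<0$: then $\sigma(u)>0$ for $u\neq0$, the $m$ extra samples in Lemma 3 are unnecessary, and $C=(1+o(1))m$. Finally, we have not treated deep networks in which all layers are trained.

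# Appendix

We use the parametric transversality theorem [14]: if a smooth map $\Phi(W,\mathcal E)$ has $0$ as a regular value, then so does $\Phi(\cdot,\mathcal E)$ for a.e. $\mathcal E$. The sets of definite and of solvable pairs are semialgebraic, hence measurable.

## A Single hidden layer: proof of Lemma 4

We first show that, almost everywhere, definiteness is the only obstruction.

**Lemma 9.** *Almost every pair that is not definite is solvable.*

*Proof.* Fix $X$ in general position, $v\in\{\pm1\}^m$, and a sign pattern $P\in\{-1,0,1\}^{m\times N}$. The set $\mathcal C=\{W:\operatorname{sign}(WX)=P\}$ is open in the subspace
$$\mathcal L=\{W: w_i^\top x_n=0\text{ whenever }P_{in}=0\}.$$
Let $S$ be the set of nonzero columns of $P$. On $\mathcal C$, the map $F$ agrees with a linear map $\Lambda:\mathcal L\to\mathbb R^N$ whose coordinates outside $S$ vanish.

The map $(W,\mathcal E)\mapsto F_S$ is a submersion on $\mathcal C\times\mathbb R^{m\times N}$. Indeed, $F_n$ involves only column $n$ of $\mathcal E$, and for $n\in S$ some $\partial F_n/\partial\epsilon_{in}$ is nonzero. By transversality, for a.e. $\mathcal E$, if $F$ has a zero in $\mathcal C$ then $\Lambda$ maps onto $\mathbb R^S$. Fix an $\mathcal E$ with nonzero entries for which this holds for all of the finitely many $(v,P)$.

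Suppose $F(W,v)=0$ with $W\ne0$, and let $P$ be the pattern of $W$. The inputs outside $S$ are orthogonal to a nonzero row of $W$. There are therefore fewer than $d$ of them, and they are linearly independent. Given $y$, since $\sigma$ is bijective, we can choose $\Delta$ supported on one row with $F_n(\Delta,v)=y_n$ for all $n\notin S$.

Let $\xi$ be the one-sided derivative of $F$ at $W$ in direction $\Delta$. Then $\xi_n=y_n$ for $n\notin S$. Choose $\Gamma\in\mathcal L$ with $\xi+\Lambda\Gamma=y$. For small $t>0$, the nonzero pre-activations keep their signs, and $\Gamma$ does not affect the others. Hence
$$F\big(W+t(\Delta+\Gamma),v\big)=t(\xi+\Lambda\Gamma)=ty.$$
Dividing the first-layer weights by $t$ fits $y$. Fubini's theorem completes the proof. ∎

*Proof of Lemma 4.* For $N\le m$, give all units the same weight vector $w$, with every $w^\top x_n\ne0$. Since $\mathcal E$ has rank $N$ a.e., we can solve for $v$. So $C\ge m$.

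Next let $N<2d/(1+m^{-1/2})$, and assume all $\epsilon_{in}\ne0$. Put $B_n=\sum_iv_i\operatorname{sign}\epsilon_{in}$. For uniformly random signs $v$ we have $\mathbb E|B_n|\le\sqrt m$. So some $v$ satisfies $\sum_n|B_n|\le N\sqrt m$.

On each sample $n$, form as many disjoint pairs $(i,i')$ as possible with $v_i\epsilon_{in}>0>v_{i'}\epsilon_{i'n}$. For each pair impose
$$|\epsilon_{in}|\,w_i^\top x_n=|\epsilon_{i'n}|\,w_{i'}^\top x_n.$$
For each of the $|B_n|$ unpaired units impose $w_i^\top x_n=0$. These homogeneous linear equations imply $F=0$, and their number is
$$\sum_n\frac{m+|B_n|}2\le\frac{N(m+\sqrt m)}2<dm.$$
They have a nonzero solution, so the pair is not definite. Lemma 9 gives the second bound.

Finally let $\mathcal E>0$ and $N=2d$. Let $E_1,E_2$ be the diagonal matrices formed from the first two rows of $\mathcal E$, and let $\sigma_r(u)=\max(u,ru)$. For $r\in[s,1]$ define
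$$H_r(w_1,w_2)=\sigma_r(E_1X^\top w_1)-\sigma_r(E_2X^\top w_2).$$
The map $H_s$ is the output of the first two units with $v=(1,-1)$. The linear map $H_1$ is invertible a.e., since its determinant is a polynomial that is nonzero at $X=[I,I]$, $E_1=\operatorname{diag}(I,0)$, $E_2=\operatorname{diag}(0,I)$.

Since $\sigma_r$ is injective, each $H_r$ has the same zeros as $H_1$, namely the origin alone. By homotopy invariance, $H_s$ has Brouwer degree $\pm1$ at $0$ on the unit ball. Its range contains a neighborhood of $0$, so by homogeneity it is $\mathbb R^{2d}$. ∎

## B Single hidden layer: proof of Theorem 5

Lemmas 2 and 4 give everything except the upper bounds on $\nu$ and $\nu_+$. Deleting a unit or an input coordinate preserves definiteness, so both quantities are nondecreasing in $d$ and $m$.

*Part 1.* Let $k\ge1$ be least with $D_k\ge d$. Then $D_{k-1}\le d$, and both $D_k/D_{k-1}$ and $D_{k+1}/D_k$ are at most $1+m/k$. By eq. (4.2),
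$$\nu_+\le2d\,(1+m/k)^2+m.$$
Since $d\le D_k\le2^{k+m}$, we have $k\ge\log_2d-m$. Thus $m/k\to0$.

*Part 2.* Take $k=\lceil\log_2d\rceil$ and $T=\lceil m^{1/k}\rceil$. By eq. (4.3),
$$\nu\le2(m^{1/k}+2)^k\le2m\exp\big(2k\,m^{-1/k}\big).$$
For large $m$, the hypothesis gives $k\le\ln m$ and $m^{-1/k}\le(\ln m)^{-2+o(1)}$. So the exponent tends to zero.

*Part 3.* For positive integers $p,q$ we have $\nu(pd,qm)\le pq\,\nu(d,m)$. To see this, split $W$ into $pq$ blocks and use one definite pair for each block, padding its inputs and noise with zeros.

Let $\mu=\min(d,m)$ and $k=\lceil\log_2\mu\rceil$. Eq. (4.3) with $T=2$ gives
$$\nu(2^k,2^k)\le2\cdot3^k\le6\mu^{\log_23}.$$
This also holds for $k=0$, since $\nu(1,1)=1$. At most $\lceil\max(d,m)/\mu\rceil\le2dm/\mu^2$ such blocks cover $W$, and the bound follows. ∎

## C Gaussian noise: proof of Theorem 8

Put $\theta=N/d\ge1$. Forster's theorem [13] states that, for $N\ge d$ vectors in general position, there is an invertible $A$ such that the unit vectors $\hat x_n=Ax_n/\|Ax_n\|$ satisfy $\sum_n\hat x_n\hat x_n^\top=\theta I$. Replacing $x_n$ by $\hat x_n$ does not affect solvability. We may therefore assume that $K=X^\top X$ satisfies
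$$K_{kk}=1,\qquad\sum_nK_{nk}^2=\theta\qquad\text{for all }k.$$

We use the units in pairs, with equal input weights and opposite output weights. This cancels the mean of the noise. After scaling the output weights, a pair contributes $z\odot\sigma(X^\top w)$, where $z\sim\mathcal N(0,I_N)$ is independent across pairs. Set
$$\lambda=\frac1{6\theta},\qquad q=1-\frac1{12\theta},\qquad M=\lceil168\,\theta\ln(4N/\delta)\rceil,$$
and let $M'=\lceil M/2\rceil$. We will use two groups of $M'$ pairs. This is possible because $M'=\lceil84\,\theta\ln(4N/\delta)\rceil\le85\,\theta\ln(4N/\delta)$, so $4M'\le m$.

**Lemma 10.** *Let $\phi(u)_n=p_nu_n+p'_n|u_n|$, where $p,p'$ are independent of $z$, $\mathbb Ep_n\ge\frac12$, and $|\phi(u)_n|\le|u_n|$. For fixed $r\in\mathbb R^N$, let $w=\lambda X(z\odot r)$. Then*
$$\mathbb E\|w\|^2=\lambda^2\|r\|^2,\qquad\mathbb E\|r-z\odot\phi(X^\top w)\|^2\le q\|r\|^2.$$

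*Proof.* The first identity follows from $\|x_n\|=1$. In $\langle r,z\odot\phi(X^\top w)\rangle$, the terms containing $p'_n$ are odd in $z$. So the expectation of this inner product is $\lambda\sum_n(\mathbb Ep_n)r_n^2\ge\frac\lambda2\|r\|^2$. Moreover,
$$\mathbb E\|z\odot\phi(X^\top w)\|^2\le\lambda^2\sum_n\mathbb E\Big[z_n^2\Big(\sum_kK_{nk}z_kr_k\Big)^2\Big]=\lambda^2(\theta+2)\|r\|^2.$$
The claim follows from $\theta+2\le3\theta$ and $1-\lambda+3\theta\lambda^2=q$. ∎

*Proof of Theorem 8.* The first group of pairs will cover a small ball of outputs. The second will move this ball over the origin.

*First group.* For a standard Gaussian $g\in\mathbb R^d$, the probability that some $|g^\top x_n|$ lies outside $[1/(2N),2N]$ is at most $\frac12+\frac14$. Hence there is a vector $w^0$ with $1\le|x_n^\top w^0|\le4N^2$ for all $n$.

Draw independent uniform signs $\zeta_i$, and give pair $i$ the weights $\zeta_iw^0+\Delta_i$. If all $\|\Delta_i\|\le1$, no pre-activation crosses zero, and the output of the group is
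$$h+\sum_iz_i\odot\phi_i(X^\top\Delta_i).$$
Here
$$h=\sum_iz_i\odot\sigma(\zeta_iX^\top w^0),\qquad\phi_i(u)=\sigma'(\zeta_iX^\top w^0)\odot u.$$
We have $\mathbb E\|h\|^2\le16M'N^5$. Each $\phi_i$ is linear, with expected slopes $(1+s)/2$, so Lemma 10 applies to it.

Starting from $r_0\in\mathbb R^N$, iterate
$$\Delta_i=\lambda X(z_i\odot r_{i-1}),\qquad r_i=r_{i-1}-z_i\odot\phi_i(X^\top\Delta_i).\tag{C.1}$$
This iteration is linear in $r_0$. Write $\Delta_i=B_ir_0$ and $r_{M'}=Qr_0$. Applying Lemma 10 conditionally at each step, with $r_0$ running over a basis, gives
$$\mathbb E\|Q\|_F^2\le Nq^{M'},\qquad\mathbb E\sum_i\|B_i\|_F^2\le\frac{N\lambda^2}{1-q}\le N.$$
By Markov's inequality, we have $\|Q\|\le\frac12$ and $\max_i\|B_i\|^2\le3N/\delta$, except with probability at most $4Nq^{M'}+\delta/3$.

Assume these bounds, and let $\rho=\sqrt{\delta/(12N)}$. Given $\xi$ with $\|\xi\|\le\rho$, take $r_0=(I-Q)^{-1}\xi$. Then $\|r_0\|\le2\rho$, all $\|\Delta_i\|\le1$, and the output is $h+(I-Q)r_0=h+\xi$. So the first group covers the ball of radius $\rho$ around $h$.

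*Second group.* Run eq. (C.1) on the fresh pairs, with $\phi_i=\sigma$ and $r_0=-h$, and use $\Delta_i$ as the entire weight vector of pair $i$. The output of this group is $-h-r_{M'}$. Since $h$ is independent of the fresh noise, Lemma 10 gives
$$\Pr(\|r_{M'}\|\ge\rho)\le\frac{192\,M'N^6q^{M'}}\delta.$$

The constant $w^0$ was chosen generously, and we now tighten it. In its construction we may replace the upper limit $2N$ by $2\sqrt N$, since Chebyshev's inequality still bounds the corresponding union by $\frac14$. Then $|x_n^\top w^0|\le4N^{3/2}$ and $\mathbb E\|h\|^2\le16M'N^4$, so
$$\Pr(\|r_{M'}\|\ge\rho)\le\frac{192\,M'N^5q^{M'}}\delta.\tag{C.2}$$

Our choice of $M'$ gives $q^{M'}\le e^{-M'/(12\theta)}\le(\delta/4N)^7$. The case $N=1$ of the theorem is immediate, so assume $N\ge2$. Since $\ln(x)/x$ decreases for $x\ge8$, we have $\ln(4N/\delta)\le1.04\,N/\delta$, and so $M'\le89N^2/\delta$. Also, for $d=1$ the theorem follows from $m\ge N$ and the rank argument in Lemma 4. So we may assume $d\ge2$, which improves this bound to $M'\le45N^2/\delta$. The right side of eq. (C.2) is then at most
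$$\frac{192\cdot45}{4^7}\,\delta^5\le0.53\,\delta.$$
Similarly, $4Nq^{M'}\le0.01\,\delta$. The total failure probability is at most $(\frac13+0.54)\delta<\delta$.

Outside these events, the two groups together cover the ball of radius $\rho$ around $-r_{M'}$, which contains a neighborhood of the origin. The range of $F$ is a cone, so it is all of $\mathbb R^N$. ∎
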